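# The Price of Consistent Reactions in Online Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner that selects one of two reactions for each of $M$ inputs should make few errors, recover from drift, and rarely change its reaction to any one input. We characterize this tradeoff for every concept class $H$, for randomized learners facing a sequence fixed in advance. Expected switches at the worst input cost $\lambda$ each. Expected errors plus this cost must not exceed $1+\varepsilon$ times the number of deviations from any concept, plus an overhead. As $\lambda\to\infty$ and $\varepsilon\to0$, the least overhead is $(\kappa+o(1))\lambda/\varepsilon$. Here $\kappa$ is the supremum, over continuous martingales in the convex hull of $H$, of the expected largest quadratic variation of a coordinate. With or without drift, the overhead has order $(\lambda\kappa+d)/\varepsilon$ up to an additive $O(\lambda\ln 2M)$, where $d$ is the Littlestone dimension. As $M\to\infty$, every class has $\kappa\le(2/\pi^2+o(1))\ln M$, and thresholds attain this value. An explicit algorithm achieves the constant $2/\pi^2$ on every time interval if also $\varepsilon\to0$ and $\ln(|H|/\varepsilon)=o(\lambda\ln M)$. If switches are instead averaged over inputs, then $\kappa\le1/4$ for every class.**

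## I. Introduction

A robot that works near people should react to the same situation in the same way, and should still change when their preferences change. Young and Zhang [1] called these properties consistency and adaptiveness, and asked for a learner that has both together with an error bound. Their expanded dual expert algorithm divides a hallway into $M$ sections and learns a threshold, with consistency considered section by section. They gave no lower bounds, and left concepts with several parameters to future work.

Most of the theory of switching counts changes of the whole policy. At price $\lambda$ per switch, randomized versions of weighted majority [2] have regret plus switching cost $O(\sqrt{(1+\lambda)n\ln|H|})$ in $n$ iterations [3], [4]. Daniely and Mansour [5] obtain this on all intervals at once, with an extra logarithm of the horizon. For general experts, switching must be paid for at a rate proportional to $\ln|H|$ [6]. Counts of changes at individual inputs are known as prediction churn [7] and local switching cost [8]. To our knowledge, their optimal price for a given concept class has not been determined.

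The goal of this paper is to determine that price, for two reactions, finitely many sections, and a sequence fixed in advance. We prove the following.

- The price is a single number $\kappa$, which measures how much a Bayesian belief about the concept can fluctuate. It is the exact leading coefficient of the overhead as $\lambda\to\infty$ and $\varepsilon\to0$. Under drift it remains correct up to a universal factor.
- For the average section, $\kappa\le1/4$. The size of the class does not multiply the switching cost at all.
- For the worst section, $\kappa\le(2/\pi^2+o(1))\ln M$, although $\ln|H|$ can be linear in $M$. The hallway of [1] attains this bound, so it is asymptotically the hardest class to learn consistently.

Our general upper bound uses minimax duality [9] and follows the posterior mean. The closest use of this method is the posterior matching of Kesselheim, Molinaro, Patton and Singla [10]. We also prove a converse: every good learner can be forced to follow every martingale of beliefs. The two directions together identify $\kappa$.

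Section II formulates the problem. Section III proves the characterization, and Section IV evaluates $\kappa$. Section V gives the explicit algorithm, and Section VI concludes.

## II. Background

### A. Problem Formulation

Let $X=\{1,\dots,M\}$ be the set of sections. Let $H\subseteq\{0,1\}^X$ be a class of at least two concepts, with Littlestone dimension $d$ and convex hull $Q$. Absolute values, products and inequalities of vectors are taken coordinatewise. The letters $c,C$ denote positive universal constants that may change from line to line.

Before iteration $t$ the learner holds a random policy $X\to\{0,1\}$, which need not belong to $H$. It then receives the example $(x_t,y_t)$, and errs if the policy does not give $y_t$ at $x_t$. The examples are arbitrary but fixed in advance. For an interval $I$ of iterations, let

- $E_I$ be the expected number of errors;
- $\Delta_I(h)$ be the number of deviations from $h$, that is, of $t\in I$ with $y_t\ne h(x_t)$;
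- $S_I(x)$ be the expected number of $t\in I$ for which policies $t$ and $t+1$ differ at $x$.

Fix a finite nonempty set $\mathcal G$ of probability vectors on $X$, and put

$$\|s\|=\max_{\mu\in\mathcal G}\langle\mu,|s|\rangle,\qquad \Lambda=\ln(2|\mathcal G|).$$

Taking all point masses measures the *worst section*. Taking a single $\mu$ measures the *average section*. For $\lambda>0$ and $0<\varepsilon\le1$, we ask that

$$E_I+\lambda\|S_I\|\le(1+\varepsilon)\Delta_I(h)+A\tag{1}$$

for all sequences and all $h\in H$. Let $A(\lambda,\varepsilon)$ be the infimum of the overheads achievable on all initial intervals $[1,n]$, $n\ge0$. Let $A^{\rm dr}(\lambda,\varepsilon)$ be the infimum when (1) must hold on all intervals.

The second requirement gives adaptiveness: after drift to a new concept with no deviations, at most $A$ errors are expected, whatever came before. It also gives consistency. If deviations occur independently at a rate below $1/2$, no learner expects fewer errors than deviations. So (1) allows at most $\varepsilon/\lambda$ switches per deviation in the long run.

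For a continuous martingale $(q_t)_{t\ge0}$ with values in $Q$, let $[q]\in\mathbb R^X$ list the total quadratic variations of its coordinates. Define

$$\kappa=\sup_q\ \mathbb E\,\big\|[q]\big\|.$$

Each coordinate of $[q]$ has mean at most $1/4$, so $\kappa$ is finite.

### B. A Linear Form

Let $p_t(x)$ be the probability that policy $t$ selects 1 at $x$. Then $S_I\ge\sum_{t\in I}|p_{t+1}-p_t|$. Equality holds if we draw one uniform $U\in[0,1]$ and always select $\mathbf 1\{U<p_t(x)\}$. We may therefore identify a learner with the deterministic rule producing $p_t$.

Write $z_t=(2y_t-1)e_{x_t}$, where $e_x$ is a unit vector. A *linear learner* outputs $r_t\in\mathbb R^X$ as a function of $z_1,\dots,z_{t-1}$. With $V_I(r)=\sum_{t\in I}|r_{t+1}-r_t|$, it must satisfy

$$\sum_{t\in I}\langle z_t,h-r_t\rangle+\lambda\|V_I(r)\|-\gamma|I|\le B.\tag{2}$$

Define $B(\lambda,\gamma)$ and $B^{\rm dr}(\lambda,\gamma)$ as above. By linearity, (2) extends to all $h\in Q$.

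*Claim 2.1:* If $\gamma=\varepsilon/(2+2\varepsilon)$, then $A(\lambda,\varepsilon)=(1+\varepsilon)B(\lambda,\gamma)$, and likewise under drift.

*Proof:* Let $\phi(u)=(1+\varepsilon)u-\varepsilon/2$. For $p\in[0,1]$, $u,y\in\{0,1\}$ and $\sigma=2y-1$,

$$|p-y|-(1+\varepsilon)|u-y|=\sigma(\phi(u)-p)-\varepsilon/2.$$

When $p=\phi(r)$, the right side is $(1+\varepsilon)(\sigma(u-r)-\gamma)$. So setting $r_t=\phi^{-1}(p_t)$ turns (1) into (2).

Conversely, given a linear learner, let $p$ be $\phi(r)$ clipped to $[0,1]$. Withhold from it every example with $p(x_t)=y_t$. These examples cause no error and no movement. For all other examples, $\sigma p(x_t)\ge\sigma\phi(r(x_t))$. Clipping does not increase movement, so (2) implies (1) with $A=(1+\varepsilon)B$. ■

From now on $0<\gamma\le1/4$. Besides standard martingale theory, we use three published results.

**(F1)** For every $n$ there is a linear learner with values in $[0,1]^X$ such that $\sum_{t\le n}\langle z_t,h-r_t\rangle\le C\sqrt{dn}$ for all sequences and all $h\in H$ [11].

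**(F2)** For every integer $k\ge1$ there is a random sequence of $dk$ examples with $\mathbb E\max_h\sum_t\langle z_t,h\rangle\ge d\sqrt{k/8}$. Each label in it is a fair coin, independent of the past and of the current section [12].

**(F3)** For $j\ge2$, multiplying the increments of a real martingale by predictable factors in $[-1,1]$ increases the $L^j$ norm of their sum by a factor of at most $j-1$ [13].

## III. The Price of Consistency

*Theorem 3.1:* For every $H$, $\mathcal G$, $\lambda>0$ and $0<\varepsilon\le1$,

$$\frac{\lambda\kappa}{\varepsilon}-C\lambda\Lambda\ \le\ A(\lambda,\varepsilon)\ \le\ \frac{(\sqrt{\lambda\kappa}+C\sqrt d)^2}{\varepsilon}+C\lambda\Lambda,\tag{3}$$

$$c\,\frac{\lambda\kappa+d}{\varepsilon}-C\lambda\Lambda\ \le\ A(\lambda,\varepsilon)\ \le\ A^{\rm dr}(\lambda,\varepsilon)\ \le\ C\,\frac{\lambda\kappa+d}{\varepsilon}+C\lambda\Lambda.\tag{4}$$

In particular, for fixed $H$ and $\mathcal G$, $\varepsilon A(\lambda,\varepsilon)/\lambda\to\kappa$ as $\lambda\to\infty$ and $\varepsilon\to0$.

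The proof occupies this section and rests on hysteresis. Given $q_0,\dots,q_n$ and $\delta>0$, the *lazy path* starts at $\ell_0=q_0$. Each $\ell_k$ is the point of the cube $q_k+[-\delta,\delta]^X$ nearest to $\ell_{k-1}$. Put

$$L_\delta(q)=\sum_{k=1}^n|\ell_k-\ell_{k-1}|,\qquad K(\delta)=\sup\mathbb E\|L_\delta(q)\|,$$

where the supremum is over $Q$-valued martingales of any finite length.

Suppose that $|r_k-q_k|\le\delta$ for all $k$. In each coordinate $\ell_k$ lies between $\ell_{k-1}$ and $r_k$, so

$$|\ell_k-\ell_{k-1}|+|r_k-\ell_k|\le|r_k-r_{k-1}|+|r_{k-1}-\ell_{k-1}|.$$

Summing gives

$$L_\delta(q)\le|r_0-q_0|+\sum_k|r_k-r_{k-1}|.\tag{5}$$

In particular, deleting terms other than $q_0$ cannot increase $L_\delta$.

### A. Performance Analysis

We first bound the regret of the posterior mean, using the tangent sequence method of [14].

*Claim 3.2:* Let $z_1,\dots,z_n$ be adapted to a filtration $(\mathcal F_t)$, with values in $\{0\}\cup\{\pm e_x:x\in X\}$. Let $N$ count the nonzero terms. Let $u$ be a random point of $Q$, and put $q_t=\mathbb E[u\mid\mathcal F_t]$. There is a universal $C_0$ such that, for $0<\eta\le1$,

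$$\mathbb E\sum_t\langle z_t,u-q_{t-1}\rangle\le\eta\,\mathbb EN+C_0d/\eta.$$

*Proof:* Restart the learner of (F1) every $\lceil Cd/\eta^2\rceil$ examples. Its regret on any $m$ examples is then at most $\eta m/2+Cd/\eta$. This includes an incomplete last block, because completing it with examples labeled by $h$ cannot lower the regret against $h$.

Given the whole original probability space, draw independently for each $t$ a fair coin and a vector $z_t'$ from the conditional law of $z_t$ given $\mathcal F_{t-1}$. Let $\xi_t$ be $z_t$ or $-z_t'$ according to the coin. Then $\xi_t$ has mean zero given $\mathcal F_{t-1}$ and the earlier auxiliary draws. The expected number of nonzero $\xi_t$ is $\mathbb EN$.

Feed the nonzero $\xi_t$ to the restarted learner. Since $\mathbb E\langle\xi_t,r_t\rangle=0$,

$$\mathbb E\sum_t\langle\xi_t,u\rangle\le\tfrac\eta2\mathbb EN+Cd/\eta.$$

Finally, with $\bar z_t=\mathbb E[z_t\mid\mathcal F_{t-1}]$, we have $2\mathbb E\langle\xi_t,u\rangle=\mathbb E\langle z_t-\bar z_t,u\rangle=\mathbb E\langle z_t,u-q_{t-1}\rangle$. ■

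The next proposition shows that consistent learning amounts to following beliefs lazily.

*Proposition 3.3:* If $0<\delta<\gamma<\delta'$, then

$$\lambda\big(K(\delta')-\delta'\big)\le B(\lambda,\gamma)\le\lambda K(\delta)+\frac{C_0d}{\gamma-\delta}.$$

*Proof:* For the lower bound, fix a learner satisfying (2) on initial intervals, and a $Q$-valued martingale $q_0,\dots,q_n$. We build a sequence in stages $k=0,\dots,n$. Stage $k$ continues as long as the learner's current output $r$ has $|q_k(x)-r(x)|>\delta'$ for some $x$. For the least such $x$, it presents

$$z=\operatorname{sign}(q_k(x)-r(x))\,e_x.$$

Apply (2) during stage $k$ with $h=q_k$. Each example of this stage has $\langle z,h-r\rangle-\gamma>\delta'-\gamma$. Each earlier example has $\langle z,h-r\rangle-\gamma>-1$. If $m$ examples came before, the stage thus has length at most $(B+m)/(\delta'-\gamma)$. The whole sequence therefore has bounded length.

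Now apply (2) to the whole sequence with $h=q_n$, and take expectations. Stage $k$ is determined by $q_0,\dots,q_k$, so in its terms $q_n$ may be replaced by $q_k$. These terms are then positive, which leaves $\lambda\mathbb E\|V(r)\|\le B$. The output at the end of stage $k$ is within $\delta'$ of $q_k$. By (5), $L_{\delta'}(q)\le\delta'+V(r)$, and the lower bound follows.

For the upper bound, first allow only sequences of length at most $n$. Learners with values in $[0,1]^X$ form a compact convex set, on which the left side of (2) is convex and continuous. By the minimax theorem, it suffices to bound its expectation under a known distribution of the sequence and of $h$.

Pad the sequence with zeros, put $q_t=\mathbb E[h\mid z_1,\dots,z_t]$, and output $r_t=\ell_{t-1}$. The expected movement cost is at most $\lambda K(\delta)$. Every example satisfies

$$\langle z_t,h-r_t\rangle\le\langle z_t,h-q_{t-1}\rangle+\delta.$$

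Claim 3.2 with $\eta=\gamma-\delta$ gives the stated bound for this $n$. The learners meeting the bound up to length $n$ form nested nonempty compact sets in the product topology. Hence one learner meets it for all $n$. ■

### B. Consistency Analysis

For one continuous semimartingale, the convergence of rescaled truncated variation to quadratic variation is due to Łochowski and Miłoś [15]. We need a version that is uniform over martingales and sections.

*Proposition 3.4:* With $b=e(1+\ln|\mathcal G|)$,

$$\frac{\kappa}{2\delta}-b-\frac\delta2\le K(\delta)\le\frac{\kappa}{2\delta}+b.$$

*Proof:* For a martingale $q_0,\dots,q_n$ in $Q$, put $D_k=q_k-q_{k-1}$, $u_k=q_k-\ell_k$ and $m_k=|\ell_k-\ell_{k-1}|$. By the definition of the lazy path, $m_k\le|D_k|$ and

$$(u_{k-1}+D_k)^2=u_k^2+2\delta m_k+m_k^2.$$

Summing, with $R=\sum_ku_{k-1}D_k$, gives

$$2\delta L_\delta(q)=\sum_kD_k^2+2R-u_n^2-\sum_km_k^2.$$

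Take $j=2+\ln|\mathcal G|$. By (F3), each coordinate of $R$ has $L^j$ norm at most $(j-1)\delta$, and so does each average $\langle\mu,R\rangle$. Hence

$$\mathbb E\max_\mu|\langle\mu,R\rangle|\le|\mathcal G|^{1/j}(j-1)\delta\le b\delta.$$

If all $|D_k|\le\zeta$, then $\sum_km_k^2\le\zeta L_\delta(q)$, and we obtain

$$2\delta\,\mathbb E\|L_\delta\|-2\delta b\ \le\ \mathbb E\Big\|\sum_kD_k^2\Big\|\ \le\ (2\delta+\zeta)\,\mathbb E\|L_\delta\|+2\delta b+\delta^2.\tag{6}$$

Now take a continuous martingale in $Q$ and an integer $T$. Define its *$\zeta$-sampling* by $\tau_0=0$, with $\tau_{k+1}$ the first time after $\tau_k$ that is an integer or at which some coordinate has moved by $\zeta$. Cap these times at $T$. By continuity, $\tau_k=T$ for all large $k$.

By Itô's formula, each coordinate of $\sum_{k\le n}D_k^2-[q]_{\tau_n}$ is a stochastic integral against that coordinate of $q$, with integrand bounded by $2\zeta$. Its $L^2$ norm is thus at most $\zeta$, and

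$$\Big|\,\mathbb E\Big\|\sum_{k\le n}D_k^2\Big\|-\mathbb E\big\|[q]_{\tau_n}\big\|\,\Big|\le M\zeta.\tag{7}$$

Combine (7) with the right inequality of (6). Letting $n\to\infty$, then $\zeta\to0$, then $T\to\infty$ gives the lower bound on $K$.

For the upper bound, take any martingale $q_0,\dots,q_T$ in $Q$. Realize its law by writing $q_k$ as a function of its predecessors and an independent Brownian increment $W_k-W_{k-1}$. Then $q_t=\mathbb E[q_T\mid q_0,(W_s)_{s\le t}]$ is a continuous martingale in $Q$ with the given values at integer times.

By (6) and (7), every finite part of its $\zeta$-sampling has $2\delta\,\mathbb E\|L_\delta\|\le\kappa+M\zeta+2\delta b$. Monotone convergence extends this to the full sampling. Deleting the noninteger times cannot increase $L_\delta$. Letting $\zeta\to0$ finishes the proof. ■

### C. Adaptiveness Analysis

Drift costs only a constant factor, with no logarithm of the horizon.

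*Proposition 3.5:* $B^{\rm dr}(\lambda,\gamma)\le12\,B(4\lambda,\gamma/4)$.

*Proof:* Take a learner satisfying (2) on initial intervals with parameters $4\lambda$, $\gamma/4$ and $B$. We work in epochs and count time from the start of the current epoch.

Run one fresh copy on $z_1,z_2,\dots$ and another on $-z_1,-z_2,\dots$. Let $v_t$ be the first output minus the second, so $v_1=0$. Put

$$P_t=\max_{h,h'\in H}\sum_{i\le t}\langle z_i,h-h'\rangle\ge0,\qquad Y_t=\sum_{i\le t}\langle z_i,v_i\rangle+\frac{\gamma t}2.$$

Adding the two guarantees gives

$$P_t+4\lambda\|V_{[1,t]}(v)\|\le Y_t+2B.\tag{8}$$

Fix $h_0\in H$ and output $r_t=h_0+2v_t$. End the epoch at the first $t\ge1$ with $Y_t\ge2B$. The movement of $r$ through iteration $t$, including a possible return to $h_0$, is at most $4V_{[1,t]}(v)$. On iterations $s+1,\dots,t$ of one epoch, the left side of (2) is therefore at most

$$P_t+P_s-2(Y_t-Y_s)+4\lambda\|V_{[1,t]}(v)\|\le(2B-Y_t)+(P_s+2Y_s).$$

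By (8), the first bracket is at most $4B$. It is nonpositive when $t$ ends the epoch. The second bracket vanishes for $s=0$, and is otherwise at most $3Y_s+2B\le8B$.

Split any interval at the epoch boundaries. Only its last piece can have a positive first bracket, and only its first piece a positive second bracket. The total is at most $12B$. ■

*Proof of Theorem 3.1:* Combine Propositions 3.3 and 3.4. Letting $\delta'\downarrow\gamma$ and optimizing $\delta$ gives

$$\frac{\lambda\kappa}{2\gamma}-\lambda(b+1)\le B(\lambda,\gamma)\le\frac{(\sqrt{\lambda\kappa}+\sqrt{2C_0d})^2}{2\gamma}+\lambda b.$$

Apply Claim 2.1, noting that $(1+\varepsilon)/(2\gamma)=(1+\varepsilon)^2/\varepsilon$. We have $b\le C\Lambda$. We also have $\kappa\le C\Lambda$ by Proposition 4.1(b) below, whose proof is independent of this section. This yields (3).

On the sequence of (F2), every linear learner has $\mathbb E\langle z_t,r_t\rangle=0$. So $B(\lambda,\gamma)\ge d(\sqrt{k/8}-\gamma k)$. Taking $k=\lfloor1/(16\gamma^2)\rfloor$ gives $B(\lambda,\gamma)\ge cd/\gamma$. Together with (3), this proves the lower bound in (4). Proposition 3.5 proves the upper bound. ■

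For comparison with [3]–[5], fix $n\ge d+\lambda\kappa$ and take $\varepsilon=\sqrt{(d+\lambda\kappa)/n}$. On every interval of length at most $n$, regret plus switching cost is then $O(\sqrt{n(d+\lambda\kappa)}+\lambda\Lambda)$. Unlike the algorithm of [5], this learner is tuned to $n$.

## IV. Evaluating the Price

### A. General Classes

*Proposition 4.1:* The following hold for every class.

(a) If $\mathcal G=\{\mu\}$, then $\kappa=\max_{q\in Q}\sum_x\mu(x)q(x)(1-q(x))\le1/4$.

(b) For $0<\omega<\pi$, $\ \kappa\le\dfrac2{\omega^2}\ln\dfrac{|\mathcal G|}{\cos(\omega/2)}$.

(c) $\kappa\le4C_0d$.

*Proof:* (a) We have $\mathbb E[q]=\mathbb E(q_\infty^2-q_0^2)\le\mathbb E\,q_0(1-q_0)$, with equality when $q_\infty\in H$. The embedding in Proposition 3.4 provides such a martingale from any starting point in $Q$.

(b) By Itô's formula, $e^{\omega^2[q(x)]_t/2}\cos(\omega(q_t(x)-\tfrac12))$ is a positive local martingale. It starts at a value at most 1, and the cosine is at least $\cos(\omega/2)$. Hence $\mathbb Ee^{\omega^2[q(x)]/2}\le1/\cos(\omega/2)$. By convexity, the same bound holds with $\langle\mu,[q]\rangle$ in place of $[q(x)]$. Sum over $\mu\in\mathcal G$ and apply Jensen's inequality.

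(c) Take the $\zeta$-sampling of a continuous martingale up to time $T$. If some coordinate of $D_k$ has size $\zeta$, choose $z_k=\pm e_x$ with $\langle z_k,D_k\rangle=\zeta$. Otherwise let $z_k=0$. Claim 3.2 with $u=q_T$ and $\eta=\zeta/2$ gives $\zeta^2\mathbb EN\le4C_0d$. At most $T$ other increments are nonzero, so $\sum_kD_k^2\le\zeta^2(N+T)$. Apply (7), and let $n\to\infty$, then $\zeta\to0$, then $T\to\infty$. ■

### B. The Hallway

The concepts of [1] are the thresholds $h_j(x)=\mathbf 1\{x>j\}$. We include the two constant ones, so $j=0,\dots,M$. The lower bound below uses the diffusion $dq=\sin(\pi q)\,dW$. A time change of it solves the "most exciting game" problem [16]. Here one Brownian motion drives all sections at once.

*Theorem 4.2:* Measure the worst section, and let $M\ge3$. Every class has

$$\kappa\le\tfrac2{\pi^2}(\ln M+\ln\ln M)+C.$$

Every class containing the thresholds has

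$$\kappa\ge\tfrac2{\pi^2}(\ln M-\ln\ln M)-C.$$

*Proof:* We may assume $\nu=1/\ln M<1/4$. The upper bound is Proposition 4.1(b) with $\omega=\pi(1-\nu)$, since $\cos(\omega/2)\ge\nu$.

For the lower bound, we construct a continuous martingale $w$ of probability vectors on $\{0,\dots,M\}$, starting from the uniform one. Put $q(x)=\sum_{j<x}w_j$ for $0\le x\le M+1$. On $X$ this equals $\sum_jw_jh_j\in Q$. The process has two kinds of phases.

*Diffusion.* While every $w_j<\nu$, let $dq(x)=\sin(\pi q(x))\,dW$ with a common $W$. Then $dw_j=\beta_jw_j\,dW$ with $|\beta_j|\le\pi$. So positive weights stay positive and zero weights stay zero.

*Test.* When some $w_j\ge\nu$, move $w$ as a Brownian motion on the line through $w$ and the vertex $e_j$, until $w_j$ is 0 or 1. If it is 1, the test succeeds and the process stops. Each failed test removes an index, so there are at most $M+1$ tests.

Let $\Theta$ be the total diffusion time. During diffusion,

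$$\sum_jw_j\sin^2(\pi q(j))\ge\tfrac12-2\nu.\tag{9}$$

Indeed, this is a Riemann sum of mesh at most $\nu$ for a function with integral $1/2$ and total variation 2. It follows that $(\tfrac12-2\nu)\Theta\le\sum_x[q(x)]$, so $\mathbb E\Theta<\infty$.

The process therefore stops at a random vertex $e_J$, and $w_j(t)$ is the conditional probability that $J=j$. Since $[q(0)]=0$, (9) gives

$$\kappa\ge\mathbb E\,[q(J)]=\mathbb E\sum_j\int w_j\,d[q(j)]\ge(\tfrac12-2\nu)\,\mathbb E\Theta.$$

To bound $\mathbb E\Theta$, follow the entropy $-\sum_jw_j\ln w_j$, which falls from $\ln(M+1)$ to 0. During diffusion its martingale part has a bounded integrand. By Itô's formula and Cauchy–Schwarz, its downward drift is

$$\frac12\sum_{j:w_j>0}\frac{(\sin\pi q(j+1)-\sin\pi q(j))^2}{w_j}\le\frac12\int_0^1\pi^2\cos^2(\pi u)\,du=\frac{\pi^2}4.$$

A test that starts at $w_j=v$ succeeds with probability $v$. Its expected entropy loss is the binary entropy of $v$, which is at most $v\ln(e/\nu)$. Exactly one test succeeds, so all tests together lose at most $\ln(e/\nu)$ in expectation. Hence

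$$\ln(M+1)\le\tfrac{\pi^2}4\,\mathbb E\Theta+\ln(e/\nu).$$

Thus $\kappa\ge\frac2{\pi^2}(1-4\nu)(\ln M-\ln\ln M-1)$, as required. ■

Theorem 4.2 also covers concepts with several parameters. Monotone concepts on an $m\times m$ grid include the thresholds along any linear extension of the grid order. Their price is $(4/\pi^2+o(1))\ln m$, while $\ln|H|$ has order $m$.

## V. Cosine Majority Algorithm

The learner of Section III comes from a minimax argument. We now give an explicit linear learner for the worst section, which keeps the constant $2/\pi^2$ under drift.

It combines weighted majority with fixed share [17] and hysteresis. Whenever the vote forces a move, the concepts that asked for the move lose relative weight. The amount is derived from the cosine in Proposition 4.1(b), following the general idea of turning martingale inequalities into algorithms [18].

Fix $0<\rho\le1/2$ and $0<\varepsilon\le\rho^2/2$. With $\gamma=\varepsilon/(2+2\varepsilon)$, set

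$$\delta=(1-\rho)\gamma,\qquad\eta=\rho\gamma,\qquad\alpha=\eta^2/4,\qquad\omega=\pi(1-\rho),$$

$$\theta=(1-\rho)^3\omega^2\delta,\qquad a=\frac{\lambda}{\theta\rho M},\qquad s=\min\Big\{\rho\delta,\ \frac{\rho^3\theta^2}{50\eta\lambda}\Big\}.$$

Note that $\pi\delta\le\rho^2$. For $u,r\in[0,1]$, define

$$g(r)=\cos(\omega(r-\tfrac12)),\qquad f(u,r)=g(r)+g'(r)(u-r).$$

Since $g$ is concave and $g\ge\rho$, we have $\rho\le f\le5$. In Algorithm 1, $q=\sum_hw_hh$ always denotes the current vote.

**Algorithm 1** Cosine Majority Algorithm

1: Set $w$ uniform on $H$, $r=q$, and $k(x)=1$ for all $x$
2: **for** each iteration **do**
3: &emsp;Output $r$ and receive $z$
4: &emsp;$w_h\leftarrow w_he^{\eta\langle z,h\rangle}$ for all $h$, and normalize
5: &emsp;$w_h\leftarrow(1-\alpha)w_h+\alpha/|H|$ for all $h$
6: &emsp;**while** some $x$ has $|q(x)-r(x)|>\delta$ **do**
7: &emsp;&emsp;$r'=r(x)+s\operatorname{sign}(q(x)-r(x))$ and $k'=e^{\theta s}k(x)$
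8: &emsp;&emsp;$G_h=a\big(k'f(h(x),r')-k(x)f(h(x),r(x))\big)$ for all $h$
9: &emsp;&emsp;$w_h\leftarrow w_he^{\eta G_h}$ for all $h$, and normalize
10: &emsp;&emsp;$r(x)\leftarrow r'$ and $k(x)\leftarrow k'$
11: &emsp;&emsp;$\beta=\max\{1,\frac1M\sum_{x'}(k(x')-1)\}$ and $k\leftarrow1+(k-1)/\beta$
12: &emsp;**end while**
13: **end for**

We call one pass through lines 7–11 a *move*. Between moves, $r\in[0,1]^X$, $k\ge1$ and $\sum_xk(x)\le2M$.

### A. Performance Analysis

*Claim 5.1:* In every move, $\sum_hw_he^{\eta G_h}\le1$. Hence line 9 changes $\ln w_h$ by at least $\eta G_h$.

*Proof:* Write $q,r,k$ for the values at $x$ before the move. For $0\le v\le s$, let $r_v$ be $r$ moved a distance $v$ toward $q$, and put $D=|q-r_v|\ge(1-\rho)\delta$. Since $g''=-\omega^2g$,

$$\frac{d}{dv}\,e^{\theta v}f(q,r_v)=e^{\theta v}\big(\theta f(q,r_v)-\omega^2g(r_v)D\big).$$

We have $f(q,r_v)\le g(r_v)(1+\pi D/\rho)$ and $\pi\theta/\rho\le\rho\omega^2$. The bracket is therefore at most

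$$g(r_v)\big(\theta-(1-\rho)^2\omega^2\delta\big)\le-\rho^2\theta.$$

Because $f$ is affine in its first argument, it follows that $\sum_hw_hG_h\le-aks\rho^2\theta$.

The two possible values of $G_h$ differ by

$$ak\,|e^{\theta s}g'(r_s)-g'(r)|\le aks\,e^{\theta s}(\pi\theta+\pi^2)\le13aks,$$

using $\theta\le\pi/4$ and $\theta s\le1/32$. Hoeffding's lemma now gives

$$\ln\sum_hw_he^{\eta G_h}\le\eta aks\,(-\rho^2\theta+22\eta aks).$$

Since $k\le2M$, the choice of $s$ gives $\eta aks\le\rho^2\theta/25$. So the right side is negative. ■

### B. Consistency Analysis

*Claim 5.2:* Consider any run of consecutive moves, in which $r(x)$ travels a total distance $V(x)$. For every $h$ and $x$,

$$\sum_{\text{moves}}G_h\ge\lambda V(x)-\frac\lambda\theta\Big(\ln2M+\frac{10}\rho\Big).$$

*Proof:* Let $F_h=a\sum_xk(x)f(h(x),r(x))$. Between moves, $0\le F_h\le10\lambda/(\theta\rho)$. Line 10 changes $F_h$ by $G_h$. Line 11 lowers it by at least $a\rho M(\beta-1)\ge(\lambda/\theta)\ln\beta$. Hence

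$$\sum G_h\ge\frac\lambda\theta\Big(\sum\ln\beta-\frac{10}\rho\Big).$$

Each move at $x$ raises $\ln k(x)$ by $\theta s$ in line 10. Each execution of line 11 lowers it by at most $\ln\beta$. Since $0\le\ln k(x)\le\ln2M$ between moves, we get $\theta V(x)\le\ln2M+\sum\ln\beta$. Combining the two inequalities proves the claim. ■

### C. Adaptiveness Analysis

*Theorem 5.3:* Measure the worst section, and let $0<\rho\le1/2$ and $0<\varepsilon\le\rho^2/2$. For every class $H$, Algorithm 1 with the conversion of Claim 2.1 satisfies (1) on every interval, with

$$A\le\frac2{\pi^2}\cdot\frac{\lambda(\ln2M+10/\rho)}{(1-\rho)^7\,\varepsilon}+\frac{C\ln(|H|/\varepsilon)}{\rho\,\varepsilon}.\tag{10}$$

Its first $n$ iterations use a number of real operations polynomial in $n$, $M$, $|H|$, $\lambda$, $1/\lambda$ and $1/\varepsilon$.

If $H$ contains the thresholds, then as $M\to\infty$ and $\varepsilon\to0$ with $\ln(|H|/\varepsilon)=o(\lambda\ln M)$,

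$$A(\lambda,\varepsilon)\ \sim\ A^{\rm dr}(\lambda,\varepsilon)\ \sim\ \frac2{\pi^2}\cdot\frac{\lambda\ln M}\varepsilon.$$

*Proof:* Fix $h$ and an interval $I$. Follow $\ln w_h$ from just after line 5 of the first iteration of $I$. At that moment $w_h\ge\alpha/|H|$, so its net increase from then on is at most $\ln(|H|/\alpha)$.

At line 3 we always have $|q-r|\le\delta$. By Hoeffding's lemma, line 4 changes $\ln w_h$ by at least

$$\eta\langle z,h-q\rangle-\eta^2/8\ge\eta\big(\langle z,h-r\rangle-\delta-\eta/8\big).$$

Line 5 changes it by at least $\ln(1-\alpha)\ge-\eta^2/2$. Claims 5.1 and 5.2 account for the moves. The first example of $I$ has $\langle z,h-r\rangle\le1$. Since $\delta+\eta=\gamma$, we obtain (2) with

$$B=\frac\lambda\theta\Big(\ln2M+\frac{10}\rho\Big)+\frac1\eta\ln\frac{|H|}\alpha+1.$$

This argument counts the distance of every move, and it also applies partway through a loop. In the first $n$ iterations each section therefore travels at most $(B+2n)/\lambda$. So every loop ends, and there are at most $M(B+2n)/(\lambda s)$ moves. Each takes $O(M|H|)$ operations.

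Now $\theta=(1-\rho)^6\pi^2\gamma$ and $(1+\varepsilon)^2\le1/(1-\rho)$, so Claim 2.1 gives (10). In the stated limit, letting $\rho\to0$ slowly enough gives the asymptotic upper bound. The matching lower bound follows from (3) and Theorem 4.2. ■

## VI. Conclusions

For two reactions, finitely many sections and sequences fixed in advance, the balance sought in [1] is governed by two numbers. The Littlestone dimension $d$ is the cost of learning, and the maximal quadratic variation $\kappa$ is the cost of consistency. The latter is at most $1/4$ for the average section. For the worst section it is at most $(2/\pi^2+o(1))\ln M$, and the hallway already attains this.

Under drift, we have found the exact constant only for the worst section and classes containing the thresholds, in the limit of Theorem 5.3. In other cases it is determined up to a universal factor. It also remains open to find the exact price for more than two reactions, and an algorithm that avoids listing $H$.
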